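\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\title{Lower Complexity Bounds for Minimax Optimization Problems with Two to Five Joint Linear Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dai, Wang and Zhang find an $\epsilon$-stationary point of a convex--strongly concave minimax problem with $q$ joint linear constraints in ${\cal O}(\epsilon^{-2}\log\epsilon^{-1})$ iterations. Only the $q$ multipliers make this problem nonconvex, so one may hope that it is no harder than a convex problem or a problem in $q$ variables. We show that this is false. We consider randomized algorithms that query values and gradients. The smoothness constant and the initial gap are fixed, and the dimension of the minimizing variable may grow polynomially in $1/\epsilon$. Firstly, five constraints force $\Omega(\epsilon^{-2})$ queries, which is tight, although the optimal exponent for smooth functions of five variables is less than two. Secondly, four and three constraints force $\Omega(\epsilon^{-17/10})$ and $\Omega(\epsilon^{-4/3})$ queries. Finally, two constraints force $\Omega(\epsilon^{-8/7}/\log^2\epsilon^{-1})$ queries, although convex problems and planar problems both have exponent one. The bounds for $q\le4$ are not claimed to be tight.
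\vskip 6 true pt \noindent \textbf{Key words}: minimax optimization, joint linear constraints, stationary point, oracle complexity, lower bound, randomized algorithm.
\vskip 12 true pt \noindent \textbf{AMS subject classification}: 90C47, 90C26, 90C60
\end{abstract}

\section{Problem setting}
Dai, Wang and Zhang \cite{DWZ} study the problem
\begin{equation}\label{minimax}
\begin{array}{rl}
\displaystyle \min_{x}\max_{y}& \varphi (x)+g(x)+x^TKy-h(y)-\psi (y)\\[6pt]
\mbox{subject to} & Ax+By+c=0\in\Re^q .
\end{array}
\end{equation}
Here $g,h$ are smooth and convex, $\varphi,\psi$ are closed and convex, and $h+\psi$ is strongly convex. Let $\theta_\varphi(x,\lambda)$ be the maximum of the Lagrange function over $y$. Suppose that $\theta_\varphi$ is bounded below, $[A\ B]$ has full row rank and ${\rm dom}\,\psi$ is bounded. Then their method PGmsAD reaches an $\epsilon$-stationary point in ${\cal O}(\epsilon^{-2}\log\epsilon^{-1})$ iterations. The bound is proportional to the initial gap of $\theta_\varphi$ and does not involve $q$. We ask how far it can be improved when $q$ is small.

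\subsection{Problems with few constraints}
The function $\theta_\varphi$ is convex in $x$, so all of its nonconvexity comes from the $q$ multipliers. Our lower bounds hold for the special case
\begin{equation}\label{special}
\min_{x=(u,z)\in\Re^q\times\Re^{n-q}}\ \max_{y\in\Re^q}\ \ g(x)-\frac L4\|y\|^2\qquad\mbox{subject to}\quad u-y=0,
\end{equation}
where $g$ is convex and $\nabla g$ is $L$-Lipschitz continuous. In this case
\begin{equation}\label{theta}
\theta_\varphi(x,\lambda)=F(x)+\frac1L\Big\|\lambda+\frac L2u\Big\|^2,\qquad F(x):=g(x)-\frac L4\|u\|^2 .
\end{equation}
We assume that $\theta_\varphi(0,0)-\inf\theta_\varphi=F(0)-\inf F\le\Delta$. In the sense of \cite{DWZ}, $(x,y)$ is an \emph{$\epsilon$-stationary point} of \eqref{special} if, for some $\lambda$,
$$
\|\nabla g(x)+(\lambda,0)\|\le\epsilon,\qquad \Big\|\frac L2y+\lambda\Big\|\le\epsilon,\qquad u=y .
$$
This implies $\|\nabla F(x)\|\le2\epsilon$.

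A \emph{query} at any point $x$ returns $g(x)$ and $\nabla g(x)$. All other data are known and all other computations are free. Put $T=L\Delta/\epsilon^2$. Let ${\cal Q}_q(T)$ be the least number of queries with which a randomized algorithm finds an $\epsilon$-stationary point with probability at least $1/2$, for every $n$ and every such $g$. Gradient descent on $F$ gives ${\cal Q}_q(T)={\cal O}(T)$. Adding unused coordinates shows that ${\cal Q}_q$ is nondecreasing in $q$.

\subsection{Related works}
Tsaknakis, Hong and Zhang \cite{THZ} proved that minimax problems with joint linear constraints are NP-hard to solve globally. Zhang, Wang, Xu and Dai \cite{ZWXD} obtained an ${\cal O}(\epsilon^{-2})$ bound for stationarity on compact sets under strong concavity. The $\Omega(\epsilon^{-2})$ bound of Carmon {\it et al.} \cite{CDHS1} transfers to \eqref{special}, but with $q$ growing polynomially in $1/\epsilon$. For convex functions with bounded gap, the complexity is $\epsilon^{-1}$ up to a logarithm \cite{CDHS2}.

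The closest results concern smooth functions on $\Re^d$ with $d$ fixed, which is the case $n=q=d$ of \eqref{special}. Following Vavasis \cite{Vav} and Bubeck and Mikulincer \cite{BM}, Hollender and Zampetakis \cite{HZ} showed that ${\cal O}(\epsilon^{-1})$ queries suffice for $d=2$. Zhou, Liu and Suzuki \cite{ZLS} proved a randomized $\Omega(\epsilon^{-2})$ bound for $d\ge7$. By \cite{Fixed}, the optimal randomized exponent is $(\sqrt{13}-1)/2$ for $d=3$, is less than two for $d\le5$, and equals two for $d\ge6$. So these works establish the exponent of \cite{DWZ} for $q\ge6$, and no example with $n=q$ can do so for $q\le5$.

We borrow several tools. Our chains are the max-type functions of Nemirovski and Yudin \cite{NY}, smoothed by infimal convolution as in \cite{GN} and randomly rotated as in \cite{WS,CDHS1}. Hidden random paths come from \cite{Ald,BM}. The path in Section \ref{Sec4} is a variant of the unpredictable paths of \cite{BPP,HM}, which were brought to this subject in \cite{BM}. We claim no novelty for hiding a valley in a sloping background, on one scale or on several; see \cite{Vav,HZ,ZLS,Fixed} for lower bounds in fixed dimension. The new step is to cover the valley by convex chains in the variable $z$, so that inspecting one location costs many queries, without creating stationary points that the algorithm can reach.

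\subsection{Contribution}
We prove the following bounds as $T\to\infty$. All hidden constants are absolute, and $n$ is polynomial in $T$ in the hard instances.
\begin{itemize}
\item ${\cal Q}_q(T)=\Theta(T)$ for every $q\ge5$ (Theorem \ref{th5}). Thus, with five constraints, the dependence on $\epsilon$ in \cite{DWZ} can be improved by the logarithm at most.
\item ${\cal Q}_4(T)=\Omega(T^{17/20})$ and ${\cal Q}_3(T)=\Omega(T^{2/3})$ (Theorem \ref{th5}).
\item ${\cal Q}_2(T)=\Omega(T^{4/7}/\log^2T)$ (Theorem \ref{th2}). Thus two constraints already rule out the convex rate.
\end{itemize}
The bounds remain true when ${\rm dom}\,\psi$ is bounded (Remark \ref{bounded}). The exponents of $1/\epsilon$ compare as follows.
\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
number $q$ of constraints & 2 & 3 & 4 & 5\\ \hline
optimal exponent for $n=q$ \cite{HZ,Fixed} & $1$ & $1.302\ldots$ & $<2$ & $<2$\\ \hline
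lower bound for unrestricted $n$ (this paper) & $8/7$ & $4/3$ & $17/10$ & $2$\\ \hline
\end{tabular}
\end{center}
For $q=2,3,5$, the convex variables therefore make the problem polynomially harder.

\subsection{Organization}
Section \ref{Sec2} introduces the functions that we use. Section \ref{Sec3} reduces a lower bound to four properties of a random function. Section \ref{Sec4} treats two constraints, and Section \ref{Sec5} treats three to five. The last section lists what remains open.

\subsection{Notations}
We write $k=q-1$ and $u=(t,v)\in\Re\times\Re^k$, and we call $t$ the \emph{time}. For a vector $a$, $[-a,a]$ is the box $\prod_l[-a_l,a_l]$. The projection onto $U$ is $\Pi_U$, and $s_+=\max\{s,0\}$. The letter $C$ denotes absolute constants whose values may change. A quantity that moves from one value to another during a time interval does so by interpolation with $\chi(s)=3s^2-2s^3$, where $s\in[0,1]$ is the elapsed fraction of the interval.

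\section{Preliminary}\label{Sec2}
Let $U\subset\Re^q$ be a compact box with time interval $[t_0,t_1]$. Let $e_i$, $i\in I$, be orthonormal vectors in $\Re^{n-q}$, called \emph{directions}. Put $z_i=\langle e_i,z\rangle$ and
$$
Z=\{z:\ \|z\|\le\rho,\ z_i\ge-1\ \mbox{for all } i\in I\}.
$$

\begin{definition}
A \emph{landscape} is a function $V(u,z)=\max\{V_0(u),\max_p p(u,z)\}$ on $U\times Z$ of the following kind. The function $V_0$ is locally a maximum of finitely many ${\cal C}^1$ functions, one of which is the \emph{floor} $0$. The functions $p$ form a compact family of ${\cal C}^1$ functions
$$p(u,z)=p(u,0)-\sum_i\sigma_{p,i}z_i,\qquad \sigma_{p,i}\ge0 .$$
All these functions are called \emph{pieces}. Every point has a neighbourhood on which each piece is negative or has a $C_0$-Lipschitz gradient.
\end{definition}

A piece is \emph{active} where it equals $V$. Negative pieces are never active. In our examples $C_0$ is an absolute constant. We then take a large absolute constant $\varrho\ge\max\{4,2C_0\}$, a small absolute constant $\epsilon_0>0$, and a radius $\rho\ge1$ such that $p(u,0)\le\epsilon_0\rho$ on $U$ for all $p$. Define
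\begin{equation}\label{env}
F(x)=\min_{x'=(t',v',z')\in U\times Z}\Big\{-t'+V(x')+\frac\varrho2\|x-x'\|^2\Big\}.
\end{equation}
We denote the minimizer by $\hat x=(\hat u,\hat z)=(\hat t,\hat v,\hat z)$ and put $\bar u=(\bar t,\bar v)=\Pi_U(u)$.

\begin{lemma}\label{lem-env}
The function $g=F+\frac\varrho2\|u\|^2$ is convex with a $2\varrho$-Lipschitz gradient, $F\ge-t_1$, and $\nabla F(x)=\varrho(x-\hat x)$. Moreover:
\begin{itemize}
\item[{\rm(a)}] There is a convex combination $(G,-\sum_is_ie_i)$ of the gradients of the pieces active at $\hat x$ such that
$$
\nabla_uF(x)\in G-(1,0)+N_U(\hat u),\qquad \nabla_zF(x)=\kappa\hat z-\sum_i(s_i+\eta_i)e_i .
$$
Here $N_U$ is the normal cone, $\kappa\ge0$ vanishes unless $\|\hat z\|=\rho$, and $\eta_i\ge0$ vanishes unless $\hat z_i=-1$. In particular, $|\bar u-\hat u|\le|G-(1,0)|/\varrho$ in each coordinate.
\item[{\rm(b)}] $F(x)$ and $\nabla F(x)$ do not change if $V$ is replaced by a landscape that agrees with it near $\hat x$. The same holds if pieces $p$ or constraints $z_i\ge-1$ that are inactive at $\hat x$ are deleted.
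\item[{\rm(c)}] If $\|\nabla F(x)\|\le\epsilon_0$, then $\|(s_i)_{i\in I}\|\le3\epsilon_0$.
\end{itemize}
\end{lemma}
{\bf Proof}. The function $V+\frac{C_0}2\|u\|^2$ is locally a maximum of convex functions, so it is convex. The quadratic form $\varrho(\|u-u'\|^2+\|u\|^2)-C_0\|u'\|^2$ is nonnegative. Hence $g$ is a partial minimum of a jointly convex function. Also $g-\varrho\|x\|^2$ is a minimum of concave functions, which gives the Lipschitz constant. The problem in \eqref{env} is strongly convex. Its necessary and sufficient optimality condition gives (a) and (b).

For (c), each active piece satisfies $\sum_i\sigma_{p,i}\hat z_i\le\epsilon_0\rho$, because it is nonnegative. Taking the inner product of $\nabla_zF(x)$ with $\hat z$ yields $\kappa\|\hat z\|^2\le2\epsilon_0\rho$. Thus $\|\kappa\hat z\|\le2\epsilon_0$ and $\|s+\eta\|\le3\epsilon_0$. Since $s,\eta\ge0$, (c) follows. \hfill$\Box$\\

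We call the coefficients of the convex combination in (a) \emph{weights}. A \emph{chain} of length $\ell$ and scale $W$ is a function of $\ell$ directions, numbered here $1,\ldots,\ell$, of the form
$$
\Gamma(z)=\max_{1\le i\le\ell}\{-\sigma z_i-i\sigma^2\},\qquad \sigma=W/\sqrt\ell\ge2 .
$$
Different chains use different directions, and no piece will have a slope greater than $\sigma$ in these directions. Note that $\Gamma<0$ on $Z$.

During a run of an algorithm, some directions will be declared \emph{known}. Let $\Pi^\perp$ be the projection onto their orthogonal complement, and let $\delta=1/(4\rho|I|)$. A query $x$ is \emph{regular} if $|z_i|\le\delta\|\Pi^\perp z\|$ for every direction that is unknown before the query.

\begin{lemma}\label{lem-chain}
Let $\Gamma$ be a chain of length $\ell$ and scale $W$.
\begin{itemize}
\item[{\rm(a)}] If $\|\nabla F(x)\|\le\epsilon_0$, the pieces that contain a term of $\Gamma$ have total weight at most $3\epsilon_0\ell/W$.
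\item[{\rm(b)}] Let $x$ be regular. Then $\hat z_i>-1$ for every unknown direction. If exactly the first $i_0-1<\ell$ directions of $\Gamma$ are known, then $\Gamma(\hat z)\ge-\frac32W^2$, and no term with $i>i_0$ attains $\Gamma(\hat z)$.
\end{itemize}
\end{lemma}
{\bf Proof}. The total weight is at most $\sum_{i\le\ell}s_i/\sigma\le3\epsilon_0\sqrt\ell/\sigma$, which is (a). For (b), Lemma \ref{lem-env} gives
$$
(1+\kappa/\varrho)\hat z=z+\varrho^{-1}\sum_i(s_i+\eta_i)e_i .
$$
So the component of $z$ orthogonal to all directions has norm at most $(1+\kappa/\varrho)\rho$. By regularity, this norm is at least $\frac12\|\Pi^\perp z\|$. Hence $|z_i|\le\frac12(1+\kappa/\varrho)$ for unknown $i$. It follows that $\hat z_i\ge-\frac12$ and $\eta_i=0$, and then that $\hat z_i\le\frac12+\frac\sigma4\le\frac\sigma2$. Term $i_0$ is therefore at least $-(i_0+\frac12)\sigma^2\ge-\frac32W^2$. Each later term is at most $\frac\sigma2-(i_0+1)\sigma^2$, which is smaller. \hfill$\Box$

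\section{Properties of disclosure rules}\label{Sec3}
Let the landscape, as a function of $u$ and $(z_i)_{i\in I}$, depend on a random element $\omega$, with $U$, $I$ and $\rho$ fixed. Let the directions form an independent, uniformly random orthonormal system. Fix times $\tau_0<\cdots<\tau_{N-1}<\tau_N=+\infty$. We write $\omega^f$ for the random choices that determine the geometry before time $\tau_f$; these increase with $f$.

To follow the progress of an algorithm we keep a \emph{frontier} $f$, initially $0$, and the set of known directions. At each query, a \emph{disclosure rule} enlarges the known set and moves the frontier from $f$ to some $f'>f$. We call $f'-f-1$ the \emph{skip}. The rule may use its present state, the query, $\omega$, and an independent \emph{coin} $\zeta_f$ that is uniform on $[0,1]$. It is only a device of the analysis and does not affect the answers.

Both of our rules use the coins in the same way. They call certain chains \emph{true}, and they say when a query \emph{visits} a chain. Each visit makes the next direction of the chain known. A visit \emph{opens} a true chain of length $\ell$ if $\zeta_f\le\pi$, where $\pi$ is a given rate, or if it is the $\ell$-th visit. We speak of an \emph{overflow} if the first $\ell-1$ visits fail to open the chain and an $\ell$-th visit occurs. No coin is used twice, so a given chain overflows with probability at most $(1-\pi)^{\ell-1}$.

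\begin{assumption}\label{ass}
The landscape and the rule satisfy the following conditions.
\begin{itemize}
\item[{\bf A1}] At a regular query, every piece that involves a direction still unknown after the update is inactive at $\hat x$.
\item[{\bf A2}] Let two outcomes $\omega,\omega'$ have the same part $\omega^f$, where $f<N$. Take the same directions, coins and state of the rule. If a regular query moves the frontier to at most $f$ in both cases, then the new states and the answers coincide.
\item[{\bf A3}] Apart from overflows, the skip is at most a function $S(f,x,\omega,\zeta_f)\ge0$ with ${\mathbb E}[S\,|\,\omega^f]\le1/100$ for all fixed $f,x$. The expected total skip caused by overflows is at most $N/100$.
\item[{\bf A4}] A regular query with $\|\nabla F(x)\|\le\epsilon_0$ moves the frontier to $N$.
\end{itemize}
\end{assumption}

\begin{proposition}\label{prop-main}
Let Assumption \ref{ass} be satisfied, and let $V(u^0,0)=0$ at a fixed point $u^0=(t^0,v^0)\in U$. Then ${\cal Q}_q(T)\ge N/2-1$ for $T\ge8\varrho\epsilon_0^{-2}(t_1-t^0)$.
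\end{proposition}
{\bf Proof}. Fix the random seed of an algorithm that makes at most $N/2$ queries to $F$.

We first show that all queries are regular with probability at least $9/10$. Condition on $\omega$ and the coins. Consider a modified run, in which each answer is computed after deleting the pieces and constraints that involve a direction still unknown after the update. By {\bf A1} and Lemmas \ref{lem-env}(b) and \ref{lem-chain}(b), the two runs make the same queries up to and including the first irregular one. The past of the modified run depends only on the known directions. Given this past, each unknown direction is therefore uniform on the unit sphere of their orthogonal complement. By Chebyshev's inequality, an irregular query occurs with probability at most $N|I|/(\delta^2(n-q-|I|))$. This is at most $1/10$ for a suitable $n$ that is polynomial in $N$, $|I|$ and $\rho$.

Let ${\cal E}_f$ be the event that a query is made at frontier $f$ and that all earlier queries are regular. Fix the directions, $\omega^f$ and $\zeta_0,\ldots,\zeta_{f-1}$. By {\bf A2} and induction on the queries, the query made at frontier $f$ is the same point $x$ for all outcomes in ${\cal E}_f$. So the expected skip on ${\cal E}_f$, apart from overflows, is at most ${\mathbb E}[S(f,x,\omega,\zeta_f)\,|\,\omega^f]\le1/100$. Summing over $f$ and adding the overflows, the expected total skip before the first irregular query is at most $N/50$. Reaching the frontier $N$ requires a total skip of $N/2$. By Markov's inequality and {\bf A4}, some query satisfies $\|\nabla F(x)\|\le\epsilon_0$ with probability at most $1/10+1/25<1/2$.

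Finally, translate $u^0$ to the origin, form $g$ as in Lemma \ref{lem-env}, and replace it by $\frac{L}{2\varrho}b^2g(x/b)$ with $b=4\varrho\epsilon/(L\epsilon_0)$. This is an instance of \eqref{special} with gap at most $8\varrho\epsilon^2(t_1-t^0)/(L\epsilon_0^2)\le\Delta$. The threshold $\epsilon_0$ becomes $2\epsilon$. We count the output as one more query and average over the seed, which completes the proof. \hfill$\Box$

\begin{remark}\label{bounded}
The same instances work with bounded ${\rm dom}\,\psi$. Before rescaling, let $\varphi$ and $\psi$ be the indicator functions of $\{\|u\|\le\rho_1\}$ and $\{\|y\|\le2\rho_1\}$, where $\rho_1$ is large compared with $U$. Choosing $y=u$ shows that $\theta_\varphi\ge F$, and $\theta_\varphi(0,0)=F(0)$. Let the two gradient mappings of \cite{DWZ} have step sizes at most $1/L$ and $2/L$, as they do for PGmsAD. At an $\epsilon$-stationary point, $y=u$ is far from the boundary of its ball, so $\|\varrho u+\lambda\|\le\epsilon$. The gradient step in $u$ then has the direction $\varrho(\hat u-u)$ up to an error $\epsilon$, where $\hat u\in U$, and it ends inside the ball of radius $\rho_1$. So neither projection acts, and again $\|\nabla F(x)\|\le2\epsilon$.
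\end{remark}

\section{A lower bound for two constraints}\label{Sec4}
We hide a winding valley in the plane and cover the plane by cells, each with its own short chain. To advance through one stage of the valley, an algorithm must open the cells one by one, or obtain a key that opens all of them. The key is covered by a long chain, so both ways cost about the same.

Let $k=1$, let $\ell$ be a large integer, and put
$$
W=\ell^4,\quad R=\ell^6,\quad D=\ell^7,\quad J=\lceil3\log_2\ell\rceil,\quad U=[-3R,D]\times[-5D,5D].
$$
\emph{Stage} $s$ is the time interval $[(s-1)R,sR]$. Let $\xi=\xi_1+\cdots+\xi_J$, where $\xi_j(t)=0$ for $t\le0$. At the knots $i2^jW$, $i\ge1$, the function $\xi_j$ takes independent values that are uniform on $[-2^jW/J,2^jW/J]$, and it moves from each value to the next. Then $|\xi|\le4D$, $|\xi'|\le3$ and $|\xi''|\le12/W$. The \emph{valley} is the set $\{|v-\xi(t)|\le2W\}$.

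Besides the floor, the landscape has the following pieces.
\begin{itemize}
\item The \emph{wall} consists of $2W^2-(2W\pm(v-\xi(t)))_+^2+\Gamma^*(z)$, where the chain $\Gamma^*$ has length $W$ and scale $W$.
\item For each $a=(t_a,v_a)\in U\cap W{\mathbb Z}^2$ with $t_a\ge0$, the \emph{cell} $a$ is $5W^2-\|u-a\|^2+\Gamma_a(z)$, where $\Gamma_a$ has length $\ell$ and scale $W$. It is negative if $\|u-a\|\ge3W$. It is \emph{true} if $|v_a-\xi(t_a)|\le14W$. Every cell within $3W$ of the valley is true.
\item For $s=0,\ldots,\ell$, let $I_s$ be the set of directions of the true cells with $t_a$ within $3W$ of stage $s$. Then $|I_s|\le C\ell^3$. \emph{Key} $s$ consists of the pieces
$$\sum_{i\in I_s}\alpha_i(b_s(t)-z_i),\qquad \alpha\ge0,\ \|\alpha\|=1 .$$
Here $b_s$ moves from $-2$ to $5W\sqrt\ell$ during stage $s-1$, moves back during stage $s+1$, and is otherwise constant. The keys are at most $C_1R$ on $U\times Z$, with $C_1$ absolute.
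\item \emph{Guard} $s$ is $\Lambda_s(t)+\Gamma^s(z)$, where $\Gamma^s$ has length $\ell^3$ and scale $\sqrt R=\ell^3$. Here $\Lambda_s$ moves from $0$ to $(C_1+2)R$ during stage $s-2$, moves back during stage $s+2$, and is otherwise constant.
\end{itemize}
We have $|b_s'|\sqrt{|I_s|}\le C$ and $|\Lambda_s'|\le C$. Near points where they are nonnegative, all pieces have second derivatives at most $C$ and $u$-gradients at most $CW$. So $V$ is a landscape, and $\|\bar u-\hat u\|\le W$ by the choice of $\varrho$. Also $V(u^0,0)=0$ for $u^0=(-3R,0)$.

Let $N=\lfloor\ell^4/(C_2J^2)\rfloor$ with a large constant $C_2$, and let $\tau_f=fD/N$ for $f<N$. The part $\omega^f$ consists of the knot values needed to define $\xi$ up to time $\tau_f$.

The disclosure rule is as follows. A query visits $\Gamma^*$ and all cells within $4W$ of $\bar u$. True cells are opened at the rate $\pi=4J/\ell$. The new frontier is the least $f'>f$ such that $\tau:=\tau_{f'}>t_a+W$ for every opened cell $a$. The query then visits every guard $s$ with $\tau>(s-3)R$. All directions in $I_s$ become known as soon as $\tau>sR+4W$; we then say that key $s$ is \emph{released}.

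\begin{lemma}\label{lem-mask2}
At a regular query, the following statements hold at $\hat x$.
\begin{itemize}
\item[{\rm(a)}] If $\hat u$ is outside the valley, the wall exceeds the floor, the keys and the guards.
\item[{\rm(b)}] If $\hat u$ is in the valley and $\hat t\ge\tau$, the nearest cell exceeds the floor, the wall, the keys and the guards.
\item[{\rm(c)}] If $\hat t<\tau$, every unreleased key is inactive.
\end{itemize}
\end{lemma}
{\bf Proof}. We apply Lemma \ref{lem-chain}(b) three times. There are at most $N\le W$ queries, so in (a) the wall is at least $W^2/2>(C_1+2)R$.

In (b), the nearest cell $a$ is true and visited, and $t_a\ge\tau-W/2$. So it has not been opened and belongs to no released key. Its value is at least $5W^2-\frac12W^2-\frac32W^2=3W^2$.

In (c), key $s$ is negative unless $\hat t$ lies in stage $s-1$, $s$ or $s+1$. In that case guard $s$ has its full height. While the key is unreleased, the guard has had at most $4RN/D+1\le\ell^3$ visits. Its value is thus at least $(C_1+\frac12)R$. \hfill$\Box$

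\begin{proposition}\label{prop2}
Assumption \ref{ass} is satisfied for all large $\ell$.
\end{proposition}
{\bf Proof}. {\bf A1}. By Lemma \ref{lem-mask2}, an active key is released and an active guard is visited. The wall and all active cells are visited too. Now apply Lemma \ref{lem-chain}(b).

{\bf A2}. Whether a cell is true depends only on $\xi(t_a)$, and a released key depends only on $\xi$ before $\tau$. Hence the new states coincide. The two landscapes differ only in the wall and the keys. Let $\hat x$ be computed for $\omega$. The proof of Lemma \ref{lem-mask2} applies at this point to both landscapes. If $\hat t<\tau$, the walls agree near $\hat x$ and only released keys are active. If $\hat t\ge\tau$ and $\hat u$ is outside both valleys, the walls agree near $\hat x$ and the keys are inactive. Otherwise a cell exceeds both walls and all keys. In each case Lemma \ref{lem-env}(b) applies.

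{\bf A3}. A query visits at most $C$ cells. Let one of them have $t_a=\tau_f+dW$. Opening it causes no skip if $d<-1$, and a skip of at most $(d+1)N/\ell^3$ otherwise. If $d\ge8$, choose $j$ with $d/8<2^j\le d/4$. The two knot values of $\xi_j$ next to $t_a$ are independent of $\omega^f$, and one of them enters $\xi(t_a)$ with a coefficient of at least $1/2$. Hence, for every $d\ge-1$, the cell is true with conditional probability at most $CJ/(d+2)$. This gives
$${\mathbb E}[S\,|\,\omega^f]\le C\pi JN/\ell^3\le C/C_2\le1/100 .$$
There are at most $C\ell^3$ true cells, and each overflows with probability at most $e^{-2J}\le\ell^{-6}$. So overflows contribute at most $CN/\ell^3$.

{\bf A4}. Let $\|\nabla F(x)\|\le\epsilon_0$. At most $C$ cells, keys and guards are active. By Lemma \ref{lem-chain}(a), the wall, each cell and each guard have weight at most $3\epsilon_0$. A key with a positive value has a unique maximizing piece, whose $z$-gradient has norm one. By Lemma \ref{lem-env}(c), its weight is also at most $3\epsilon_0$. The weights sum to one, so the floor is active.

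By Lemma \ref{lem-mask2}(a), $\hat u$ is in the valley. If $\hat t$ lies in a stage $s\ge0$, then key $s$ is nonpositive, which means that $\hat z_i\ge5W\sqrt\ell$ for all $i\in I_s$. So $\Gamma_a(\hat z)<-5W^2$ for every cell within $3W$ of $\hat u$. Before stage $0$ there is no such cell. Hence no cell is active.

Take the inner product of $\nabla_uF(x)$ with $(1,\xi'(\hat t))$. The wall contributes zero. Key $s$ contributes at most $3\epsilon_0|b_s'|\sqrt{|I_s|}$, and guard $s$ at most $3\epsilon_0|\Lambda_s'|$. If $\hat t<D$, the product is thus at most $-1+C\epsilon_0$, which is impossible. Therefore $\hat t=D$. Since the floor is active, Lemma \ref{lem-mask2}(b) gives $\tau>D$, so the new frontier is $N$. \hfill$\Box$

\begin{theorem}\label{th2}
As $T\to\infty$, we have ${\cal Q}_2(T)=\Omega(T^{4/7}/\log^2T)$.
\end{theorem}
{\bf Proof}. Here $t_1-t^0\le2\ell^7$. Apply Propositions \ref{prop-main} and \ref{prop2} with the largest $\ell$ such that $16\varrho\epsilon_0^{-2}\ell^7\le T$. \hfill$\Box$

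\section{Lower bounds for three to five constraints}\label{Sec5}
Now let $k\in\{2,3,4\}$. The valley will run through a plateau that slopes backwards in time. In each stage the valley widens to a basin, which contains a smaller copy of the whole construction. One family of chains hides the position of the basin, and a second family hides its exit. The chains are switched on and off so slowly that they create no stationary points.

\subsection{Parameters}
Take $\gamma,r,\nu$ from Table \ref{tab}, and let $X_*$ be a large absolute constant. For large $X$, define $X_j=X^{\gamma^{J-j}}$ for $0\le j\le J+1$, where $J$ is such that $X_*\le X_0<X_*^{1/\gamma}$. For each fixed $a>0$, the sum $\sum_jX_j^{-a}$ tends to zero as $X_*\to\infty$, uniformly in $X$. Put
$$
W_j=2\sqrt{X_j},\quad R_j=X_j^r,\quad \ell_j=\lfloor R_j/W_j\rfloor,\quad m_j=\lceil X_j^{\nu(1-\gamma)}\rceil,
$$
$$
\beta^{j+1}=100R_j(\sqrt{m_j},\sqrt{m_j},1,\ldots,1)\in\Re^k,\qquad
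M_j=\prod_{l\le k}\frac{R_j}{\beta^j_l},\qquad M_j'=\prod_{l<k}\frac{\beta^j_l}{W_j},
$$
$$
N_0=1,\quad N_j=m_jN_{j-1},\qquad D_0=0,\quad D_j=m_j(D_{j-1}+11R_j).
$$
Up to constant factors, $M_j=X_j^{\mu}$ and $M_j'=X_j^{\mu'}$, where
$$
\mu=(1-\gamma)(kr-\gamma\nu),\qquad \mu'=(k-1)\Big(\gamma r-\frac12\Big)+\frac{\min\{k-1,2\}}2\,\gamma\nu(1-\gamma).
$$

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$q$ & $\gamma$ & $r$ & $\nu$ & $\mu\ge$ & $\mu'\ge$ & $\gamma\nu-r+\frac12\le$\\ \hline
3 & 0.810 & 0.808 & 0.62 & 0.2116 & 0.2021 & 0.1942\\ \hline
4 & 0.784 & 0.782 & 0.82 & 0.3678 & 0.3650 & 0.3609\\ \hline
5 & 0.784 & 0.782 & 1 & 0.5063 & 0.5086 & 0.5020\\ \hline
\end{tabular}
\caption{The exponents of the construction.}\label{tab}
\end{table}

\begin{lemma}\label{lem-par}
If $X_*$ is large, then $(X_j/X_0)^\nu\le N_j\le X_j^\nu$ and $D_j+5R_{j+1}\le X_j$ for $0\le j\le J$. For $j\ge1$,
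\begin{equation}\label{par}
W_j\ge3W_{j-1},\qquad 400W_j\le\beta^j_l\le\frac{R_j}{100},\qquad \frac{N_{j-1}}{\ell_j}\Big(\frac1{M_j}+\frac1{M_j'}\Big)\le CX_j^{-0.004}.
\end{equation}
If $k=2$, then also $R_j/\beta_1^j\ge\sqrt{m_j}$.
\end{lemma}
{\bf Proof}. The bounds on $N_j$ follow from $1\le m_j(X_{j-1}/X_j)^\nu\le1+X_j^{-\nu(1-\gamma)}$. Since $\nu\le1$,
$$D_j/X_j\le(1+X_j^{\gamma-1})(D_{j-1}/X_{j-1}+11X_j^{r-\gamma}).$$
As $r<\gamma$, we obtain $D_j\le X_j/2$ and $5R_{j+1}\le X_j/2$. The remaining claims follow by comparing exponents. We use Table \ref{tab}, the inequalities $\gamma r>\frac12$ and $\gamma(r+\nu(1-\gamma)/2)<0.703$, and $\nu(1-\gamma)/2<0.06$ for $k=2$. \hfill$\Box$

\subsection{The landscape}
A \emph{wall} with box $\prod_l[b_l^-(t),b_l^+(t)]\subset\Re^k$ and depth $H(t)$ consists of the $2k$ pieces
$$
H(t)-(b_l^+(t)-v_l)_+^2,\qquad H(t)-(v_l-b_l^-(t))_+^2 .
$$
Their maximum equals $H(t)$ outside the box. A \emph{lock} of level $j$ is
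$$
\Lambda(t)-{\rm dist}(v,{\cal B})^2+\Gamma(z),\qquad 0\le\Lambda(t)\le4W_j^2,
$$
where the \emph{core} ${\cal B}$ is a fixed box and $\Gamma$ has length $\ell_j$ and scale $W_j$. A lock is negative unless its \emph{height} $\Lambda(t)$ is positive and ${\rm dist}(v,{\cal B})<2W_j$.

For $a\in(0,\infty]^k$, consider the lattice $\prod_l10a_l{\mathbb Z}$, with the factor $\{0\}$ when $a_l=\infty$. Let ${\cal G}(a)$ be the union of the boxes $p+[-a,a]$ over its points $p$. A \emph{family} of locks of type $a$ in a box $\Omega$ has one lock for each nonempty core $(p+[-3a,3a])\cap\Omega$, all with the same height. The \emph{lane} of this lock is $p+[-5a,5a)$. At level $j$ we use \emph{basin locks}, of type $\beta^j$, and \emph{exit locks}, of type $a^j=(4W_j,\ldots,4W_j,\infty)$. The $3W_j$-neighbourhood of a core lies in its lane, and different lanes of a family are disjoint.

We define by recursion a \emph{block} of level $j$ with origin $o\in\Re^k$. It lasts for a time $D_j$. It receives a wall whose box is the cube of half-width $2W_j$ about $o$ and whose depth $H_j(t)$ has slope $2$. It returns a wall of the same form, centred at its \emph{end point}. A block of level $0$ is a single instant, and its end point is $o$.

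For $j\ge1$, the block consists of $m_j$ \emph{stages}. Let $w_0=0,w_1,w_2,\ldots\in\Re^k$ be a walk whose first two coordinates are independent simple random walks on $\{0,\ldots,\lceil\sqrt{m_j}\rceil\}$, reflected at the ends. Its other coordinates vanish. Stage $i$ uses fresh randomness to draw
$$
\begin{array}{ll}
P&\mbox{uniformly from }{\cal G}(\beta^j)\cap(o+R_jw_i+[-R_j,R_j]^k),\\[3pt]
P'&\mbox{uniformly from }{\cal G}(a^j)\cap(P+[-\beta^j,\beta^j]),\\[3pt]
P''&\mbox{uniformly from }P'+\{0\}^{k-1}\times[-R_j,R_j].
\end{array}
$$
The stage has its own families of basin locks and exit locks in $\Omega=o+[-\beta^{j+1}/4,\beta^{j+1}/4]$. The basin lock whose core contains $P$ and the exit lock whose core contains $P'$ are \emph{true}. The stage has eleven \emph{phases}, each of duration $R_j$.
\begin{enumerate}
\item The cube of the received wall, called the first wall, moves until its centre is $P$.
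\item The height of the basin locks rises from $0$ to $4W_j^2$.
\item The cube widens to the \emph{basin} $P+[-2\beta^j,2\beta^j]$.
\item A second wall is born with the same box. Its depth $H_{j-1}(t)$ starts at $W_{j-1}^2$ and has slope $2$. Its box shrinks to the cube of half-width $2W_{j-1}$ about $P$.
\item[] \emph{An inner block of level $j-1$ with origin $P$ now runs on the second wall.}
\item The cube of the second wall moves from the end point of the inner block to $P'$.
\item The height of the exit locks rises from $0$ to $4W_j^2$.
\item The cube widens to half-width $2W_j$.
\item The depth of the second wall is $(1-\chi)H_{j-1}+\chi H_j$. At the end of this phase the first wall is removed.
\item The height of the basin locks falls to $0$.
\item The cube moves to $P''$.
\item The height of the exit locks falls to $0$.
\end{enumerate}
The end point of the block is the last $P''$. By \eqref{par}, all boxes of the block lie in $\Omega$.

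The landscape consists of the floor and one block of level $J$ with origin $0$, which starts at time $0$. We take $U=[-R_{J+1},D_J]\times[-\beta^{J+1},\beta^{J+1}]$. On $[-R_{J+1},0]$, the wall that this block receives is formed as in phase 4, starting from the box $[-2\beta^{J+1},2\beta^{J+1}]$. Thus only the floor is active at time $-R_{J+1}$, and $V(0,0)=0$.

By Lemma \ref{lem-par}, $W_j^2\le H_j\le\frac32W_j^2$ at all times. Let $\xi(t)$ be the centre of the innermost box. Every wall satisfies
\begin{equation}\label{wall}
2\le H'\le C\sqrt H,\qquad |(b_l^\pm)'|\le C,\qquad b_l^-+\sqrt H<\xi_l<b_l^+-\sqrt H .
\end{equation}
In phase 8 the upper bound on $H'$ follows from $\chi'\le6\sqrt\chi$. In a phase of level $j$ we also have $|(b_l^\pm)''|\le C/R_j$ and $|H''|,|\Lambda''|\le C$. A wall is strictly below another wall when it is born, and it is dominated by another wall from the moment of its removal. Hence $V$ is a landscape with an absolute constant $C_0$.

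\begin{proposition}\label{prop-stat}
If $\|\nabla F(x)\|\le\epsilon_0$, then $\hat t=D_J$ and the floor is active at $\hat x$.
\end{proposition}
{\bf Proof}. At any time, at most two families of each level have positive height, and at most one family is changing its height. At most one lock of each family is active. By Lemma \ref{lem-chain}(a), the locks have total weight at most $6\epsilon_0\sum_j\ell_j/W_j\le6\epsilon_0$. Their contribution to the time component of $G$ is at most
$$3\epsilon_0\frac{\ell_j}{W_j}\cdot\frac{6W_j^2}{R_j}\le18\epsilon_0$$
in absolute value, where $j$ is the level of the changing family.

Write each active wall piece as $H_p-d_p^2$ with $d_p\ge0$. Let $\alpha_p$ be its weight and $b_p$ its face. We distinguish two cases.

Suppose that some active lock has a nonzero $v$-gradient. Then $\hat v$ lies in no core of its family. While a family has positive height, its true core contains the innermost box, which is the only box that can be moving. So $\hat v$ is outside that box. Hence the floor is inactive, and $d_pb_p'=0$ for all active wall pieces.

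Suppose that no active lock has a nonzero $v$-gradient. By \eqref{wall}, all contributions to $\partial F/\partial v_l$, including that of $N_U$, have the sign of $\hat v_l-\xi_l(\hat t)$. They cannot cancel, so $\sum_p\alpha_pd_p\le C\epsilon_0$.

In both cases, the time component of $G-(1,0)$ differs from $-1+\sum_p\alpha_pH_p'$ by at most $C\epsilon_0$. If the floor is inactive, this component is at least $1-C\epsilon_0$. Then also $\hat t>-R_{J+1}$, so $N_U$ cannot decrease it, which is a contradiction. Hence the floor is active, we are in the second case, and $d_p=\sqrt{H_p}$ for all $p$. By \eqref{wall}, $\sum_p\alpha_pH_p'\le C\epsilon_0$. The time component is now at most $-1+C\epsilon_0$, and $N_U$ can compensate for it only if $\hat t=D_J$. \hfill$\Box$

\subsection{The disclosure rule}
Let $N=N_J$, and let $\tau_0<\cdots<\tau_{N-1}$ be the instants of the blocks of level $0$. The part $\omega^f$ consists of the draws used in the phases before $\tau_f$.

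At frontier $f$, the blocks and stages that contain $\tau_f$ are \emph{current}. A stage is \emph{pending at distance $d\ge0$} if it lies in a current block, $d$ stages after the current stage of that block. Its \emph{pending part} is the whole stage if $d\ge1$, and phases 5--11 if $d=0$. The pending parts cover $[\tau_f,D_J]$.

The \emph{pending locks} of such a stage are its exit locks, and also its basin locks if $d\ge1$. They are determined by $\omega^f$, except for the information of which ones are true. Its \emph{hidden box} at time $t$ is its outermost box if $d\ge1$, and the box of its second wall if $d=0$. Its \emph{exposed} phases are 1, 2 and 11 if $d\ge1$, and 5, 6 and 11 if $d=0$. During the rest of the pending part, the hidden box lies in the core of a true pending lock of full height.

A query visits a pending lock of level $j$ if $\bar t$ is within $W_j$ of its stage and $\bar v$ lies in its lane. True locks are opened at the rate $\pi_j=X_j^{0.001}/\ell_j$. A query \emph{hits} a pending stage of level $j$ if it opens one of its true locks, or if some exposed phase satisfies
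\begin{equation}\label{hit}
|\bar t-t^*|\le W_j,\qquad\|\bar v-\xi(t^*)\|_\infty\le3W .
\end{equation}
Here $t^*$ is the time of that phase nearest to $\bar t$. We take $W=W_{j-1}$ in phases 5 and 6, and $W=W_j$ in the other phases.

The new frontier is the least $f'>f$ such that $\tau:=\tau_{f'}$ is later than all stages that are hit. All directions of a family are known once the frontier time has passed the beginning of its rise.

\begin{lemma}\label{lem-mask5}
Let $x$ be regular, and let $\hat t$ lie in the pending part of a stage of level $j$.
\begin{itemize}
\item[{\rm(a)}] Every pending lock of this stage whose core is within $2W_j$ of $\hat v$ is visited.
\item[{\rm(b)}] Let $\omega'$ be any outcome with the same part $\omega^f$ and the same state of the rule, possibly $\omega$ itself. Suppose that, for $\omega'$, the stage is not hit and $\hat v$ lies in its hidden box at time $\hat t$. Then some pending lock has value at least $\frac52W_j^2$ at $\hat x$.
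\end{itemize}
\end{lemma}
{\bf Proof}. In both parts, $\hat v$ is within $2W_j$ of the box $\Omega$ of the block. So it lies deep inside the basins of all enclosing stages. Their first walls are therefore inactive, and their active locks have zero $u$-gradient. All other active pieces have $u$-gradients at most $CW_j$. By Lemma \ref{lem-env}(a),
\begin{equation}\label{close}
\|\bar u-\hat u\|\le CW_j/\varrho .
\end{equation}
This proves (a).

For (b), suppose first that $\hat t$ lies in an exposed phase. In phases 1, 2 and 11, the hidden cube has half-width $2W_j$ and bounded speed, so \eqref{close} implies \eqref{hit} for $\omega'$. In phases 5 and 6 we have $d=0$, so the basin is the same for both outcomes, and $\hat v$ lies deep inside it. In phase 5 only the second wall contributes to $G$, so \eqref{close} holds with $W_{j-1}$ in place of $W_j$. In phase 6 the cube is at rest and lies in the core of an exit lock, so $\|\bar v-\hat v\|\le CW_{j-1}/\varrho$. In all cases \eqref{hit} holds for $\omega'$, contrary to the hypothesis.

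Hence $\hat v$ lies in the core of a pending lock that has full height and is true for $\omega'$. This lock is visited and has never been opened. By Lemma \ref{lem-chain}(b), its value is at least $4W_j^2-\frac32W_j^2$. \hfill$\Box$

\begin{lemma}\label{lem-prob}
Fix $\omega^f$ and a pending stage of level $j$ at distance $d$. The following conditional probabilities are at most $C/(d+1)$ times the stated quantity.
\begin{itemize}
\item[{\rm(a)}] A given pending basin lock is true: $1/M_j$.
\item[{\rm(b)}] A given exit lock is true: $1/M_j'$.
\item[{\rm(c)}] At a given time of phase 11, or of phase 1 or 2 if $d\ge1$, the point $\xi(t)$ lies in a given cube of side at most $CW_j$: $1/(\ell_jM_j')$.
\end{itemize}
\end{lemma}
{\bf Proof}. Let the stage have number $i$. After $d\le m_j$ steps, each of the first two coordinates of the walk takes any given value with probability at most $C/\sqrt{d+1}$. Throughout the stage, $\xi$ is within $CR_j$ of $o+R_jw_i$. So each event confines $w_i$ to at most $C$ values, which gives the factor $C/(d+1)$. The only exception is (b) with $k=2$, which we treat last.

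Now condition on the whole walk, so that the draws of different stages are independent. By \eqref{par}, the sets ${\cal G}$ fill a constant fraction of the boxes from which $P$ and $P'$ are drawn. Hence $P$ has density at most $CR_j^{-k}$ if $d\ge1$. Given $P$, the point $P'$ has density at most $C/\prod_l\beta_l^j$. This gives (a) and (b). It also shows that $P''$ lies in a given cube of side $CW_j$ with probability at most $C/(\ell_jM_j')$. The same bound holds for $P$ if $d\ge1$, because $M_j'\le(R_j/W_j)^{k-1}$. In phase 1, $\xi(t)$ is a convex combination of $P$ and the preceding $P''$. These two points are independent, and one of them has a coefficient of at least $1/2$. This gives (c).

In (b) with $k=2$ and $d\ge1$, only the first coordinate is constrained. The probability is at most $C(d+1)^{-1/2}(\beta_1^j/R_j)/M_j'$, and $\beta_1^j/R_j\le(d+1)^{-1/2}$ by Lemma \ref{lem-par}. \hfill$\Box$

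\begin{proposition}\label{prop5}
Assumption \ref{ass} is satisfied if $X_*$ is large.
\end{proposition}
{\bf Proof}. {\bf A1}. A lock with an unknown direction can be active only if $\hat t>\tau$. Then $\hat t$ lies in the pending part of a stage that is not hit, say of level $j$. The lock is a pending lock of this stage, or else $d\ge1$ and it belongs to the inner block. In the first case we apply Lemmas \ref{lem-mask5}(a) and \ref{lem-chain}(b). In the second case the lock is below $4W_{j-1}^2<W_j^2$. But $V(\hat x)\ge H_j\ge W_j^2$ if $\hat v$ is outside the hidden box, and $V(\hat x)\ge\frac52W_j^2$ by Lemma \ref{lem-mask5}(b) if it is inside. So the lock is inactive.

{\bf A2}. A stage that is hit for either outcome ends within the time range on which the two outcomes agree. So it is hit for both, and the new states coincide. Let $\hat x$ be computed for $\omega$. If $\hat t<\tau$, the landscapes agree near $\hat x$.

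Otherwise, consider each phase or inner block of a pending part that contains $\hat t$. Its stage is hit for neither outcome. The pieces in which the landscapes differ are at most $H_j\le\frac32W_j^2$. If $\hat v$ is in one of the two hidden boxes, these pieces are inactive in both landscapes by Lemma \ref{lem-mask5}(b). If $\hat v$ is outside both, then near $\hat x$ the wall of each hidden box equals its depth. This depth is not random, and it dominates the other pieces in which the landscapes differ. So the landscapes agree near $\hat x$, and Lemma \ref{lem-env}(b) applies.

{\bf A3}. For each $j$, at most two pending stages of level $j$ are within $W_j$ of $\bar t$. A hit at distance $d$ causes a skip of at most $(d+1)N_{j-1}$. Leave aside hits by \eqref{hit} in phases 5 and 6. By Lemma \ref{lem-prob}, \eqref{par} and $1/\ell_j\le\pi_j$, the expected skip from level $j$ is at most
$$
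CN_{j-1}\pi_j\Big(\frac1{M_j}+\frac1{M_j'}\Big)\le CX_j^{-0.003}.
$$

A hit in phase 5 or 6 skips only the remaining instants of the current inner block. There are none if $j=1$, so let $j\ge2$. Suppose that $d'$ stages of the inner block follow its current stage. Then the skip is at most $(d'+1)N_{j-2}$. The point $\xi(t^*)$ is a convex combination of $P'$ and the end point of the inner block, which are independent given $\omega^f$. If the end point has a coefficient of at least $1/2$, Lemma \ref{lem-prob}(c) bounds the probability of \eqref{hit} by $C/((d'+1)\ell_{j-1}M_{j-1}')$. Otherwise the density of $P'$ bounds it by
$$
\frac{CW_{j-1}^k}{\prod_l\beta_l^j}\le\frac C{m_{j-1}}\Big(\frac{W_{j-1}}{R_{j-1}}\Big)^k\le\frac C{(d'+1)\ell_{j-1}M_{j-1}'} .
$$
These hits thus contribute at most $CX_{j-1}^{-0.004}$. Altogether, ${\mathbb E}[S\,|\,\omega^f]\le C\sum_jX_j^{-0.003}\le1/100$.

There are $2N/N_{j-1}$ true locks of level $j$, and an overflow of one of them skips at most $N_j$ instants. So overflows contribute at most $2N\sum_jm_j\exp(-X_j^{0.001}/2)\le N/100$.

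{\bf A4}. By Proposition \ref{prop-stat}, $\hat t=D_J$ and $V(\hat x)=0$. So $\hat v$ lies in the hidden box of the last stage of level $J$. By Lemma \ref{lem-mask5}(b), this stage is hit, and the new frontier is $N$. \hfill$\Box$

\begin{theorem}\label{th5}
As $T\to\infty$, we have
$$
{\cal Q}_3(T)=\Omega(T^{2/3}),\qquad{\cal Q}_4(T)=\Omega(T^{17/20}),\qquad{\cal Q}_q(T)=\Theta(T)\quad\mbox{for all }q\ge5 .
$$
\end{theorem}
{\bf Proof}. Take $u^0=0$. By Lemma \ref{lem-par}, $N=\Omega(X^\nu)$ and
$$t_1-t^0=D_J\le Cm_JX_{J-1}\le CX^{\gamma+\nu(1-\gamma)} .$$
Propositions \ref{prop-main} and \ref{prop5} give ${\cal Q}_q(T)=\Omega(T^{\nu/(\gamma+\nu(1-\gamma))})$. The exponent is $0.62/0.9278>2/3$ for $q=3$, it is $0.82/0.96112>17/20$ for $q=4$, and it is $1$ for $q=5$.

For the upper bound, ${\cal O}(T)$ steps of gradient descent on the function $F$ in \eqref{theta} give a point $x$ with $\|\nabla F(x)\|\le\epsilon$. Then $(x,u)$ is $\epsilon$-stationary with $\lambda=-Lu/2$. \hfill$\Box$

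\section{Some Concluding Remarks}
When the starting point is controlled only through the initial gap, the exponent two of \cite{DWZ} is optimal as soon as there are five joint constraints. This holds with $K=0$ and a five-dimensional maximizer whose cost is a known quadratic. With two constraints, the rate of convex optimization is already out of reach. Our instances use a merely convex $g$ in high dimension, and their solutions move away from the starting point as $\epsilon\to0$. They do not address problems with a fixed modulus of strong convexity in $x$, or with a fixed bound on the distance to a solution.

We have not determined the optimal exponents for $q=2,3,4$. In particular, we do not know whether five is the least number of constraints that forces the exponent two.

\begin{thebibliography}{99}
\bibitem{Ald} D. Aldous, Minimization algorithms and random walk on the $d$-cube, Ann. Probab. 11 (1983), 403--413.
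\bibitem{BPP} I. Benjamini, R. Pemantle and Y. Peres, Unpredictable paths and percolation, Ann. Probab. 26 (1998), 1198--1211.
\bibitem{BM} S. Bubeck and D. Mikulincer, How to trap a gradient flow, Conference on Learning Theory, 2020.
\bibitem{CDHS1} Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points I, arXiv:1710.11606.
\bibitem{CDHS2} Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points II: first-order methods, arXiv:1711.00841.
\bibitem{DWZ} Y.-H. Dai, J. Wang and L. Zhang, Optimality conditions and numerical algorithms for a class of linearly constrained minimax optimization problems, arXiv:2204.09185.
\bibitem{Fixed} Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization, preprint, arXiv:2612.42959.
\bibitem{GN} C. Guzm\'an and A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, J. Complexity 31 (2015), 1--14.
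\bibitem{HM} O. H\"aggstr\"om and E. Mossel, Nearest-neighbor walks with low predictability profile and percolation in $2+\varepsilon$ dimensions, Ann. Probab. 26 (1998), 1212--1231.
\bibitem{HZ} A. Hollender and M. Zampetakis, The computational complexity of finding stationary points in non-convex optimization, arXiv:2310.09157.
\bibitem{NY} A. Nemirovski and D. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.
\bibitem{THZ} I. Tsaknakis, M. Hong and S. Zhang, Minimax problems with coupled linear constraints: computational complexity, duality and solution methods, arXiv:2110.11210.
\bibitem{Vav} S. A. Vavasis, Black-box complexity of local minimization, SIAM J. Optim. 3 (1993), 60--80.
\bibitem{WS} B. Woodworth and N. Srebro, Lower bound for randomized first order convex optimization, preprint, 2017.
\bibitem{ZWXD} H. Zhang, J. Wang, Z. Xu and Y.-H. Dai, Primal-dual alternating proximal gradient algorithms for nonsmooth nonconvex minimax problems with coupled linear constraints, arXiv:2212.04672.
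\bibitem{ZLS} H. Zhou, C. Liu and T. Suzuki, Gradient descent is optimal for nonconvex optimization when $d\ge7$, arXiv:2612.39689.
\end{thebibliography}

\end{document}
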